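\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}

\title{Tight Complexity Bounds for Strongly Convex Sums of\\
Nonconvex Functions at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized incremental gradient methods minimize a strongly convex average of $n$ smooth, possibly nonconvex functions faster than deterministic methods, at the price of a small failure probability $\delta$. The known lower bounds of order $n^{3/4}\sqrt{\kappa}\log(1/\epsilon)$, where $\kappa$ is the condition number, do not depend on $\delta$. For large $\kappa$ they also restrict the algorithm and use components that are smooth only on average. We remove these three limitations and determine the oracle complexity up to absolute constants in $n$, $\kappa$, $\epsilon$ and $\delta$ simultaneously. For $\kappa\ge\sqrt n$ it is
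\[
\Theta\Big(\min\Big\{n\sqrt\kappa\log\tfrac1\epsilon,\ \ n^{3/4}\sqrt\kappa\log\tfrac1\epsilon+n^{4/5}\kappa^{2/5}\log^{4/5}\tfrac1\epsilon\,\log^{1/5}\tfrac1\delta\Big\}\Big).
\]
The lower bound holds for all randomized algorithms, even when every component is smooth. The upper bound needs only average smoothness.
\end{abstract}

\section{INTRODUCTION}
Many learning problems, including the subproblems of shift-and-invert methods for principal component analysis, have the form
\begin{equation}\label{obj}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where $F$ is $\mu$-strongly convex but the components need not be convex. Algorithms access the components through the Incremental First-order Oracle (IFO) of \citet{ab}, which answers a query $(x,i)$ with $[f_i(x),\nabla f_i(x)]$. Let $x^0$ be the starting point and $x^*$ the minimizer. We call $\hat x$ an \emph{$\epsilon$-solution} if
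\begin{equation}\label{goal}
F(\hat x)-F(x^*)\le\epsilon\,\big(F(x^0)-F(x^*)\big).
\end{equation}
The \emph{complexity} of a class of problems is the smallest query budget with which some method returns an $\epsilon$-solution with probability at least $1-\delta$ on every problem of the class, in every dimension. Throughout, $L$ is the smoothness parameter and
\[
\kappa=L/\mu,\qquad \Lambda=\log(1/\epsilon),\qquad D=\log(1/\delta).
\]

Existing lower bounds concern two extremes: deterministic methods, and randomized methods with a constant failure probability or a guarantee in expectation. They leave open how much of the advantage of randomization survives when high confidence is required. We answer this question.

\subsection{Two Cases to Study}
In both cases $F$ is $\mu$-strongly convex.

\textbf{Case (a): $\{f_i\}_{i=1}^n$ is $L$-average smooth.}
KatyushaX \citep{kx} reaches the target accuracy in expectation with $O((n+n^{3/4}\sqrt\kappa)\Lambda)$ queries; see also \citet{sdca}, and \citet{zg} for the use of average smoothness. \citet{zg} prove the lower bound $\Omega(n+n^{3/4}\sqrt\kappa\Lambda)$ for linear-span methods. Our starting point is Theorem 3.2 of \citet{zsh}, which gives $\Omega((n+n^{3/4}\sqrt\kappa)\Lambda)$ for $\kappa\ge\frac94\sqrt n$. Its proof counts nonzero coordinates, so it also needs a span-type restriction. \citet{hxz} cover small $\kappa$ and proximal queries, again in a linear-span model.

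\textbf{Case (b): every $f_i$ is $L$-smooth.}
This is a subclass of Case (a). The hard instances above do not belong to it, because their components have smoothness of order $\sqrt nL$. For fixed $\delta$, large $n$ and $3\le\kappa\le\sqrt n$, the results of \citet{ptj} give the complexity $\Theta(n+n\Lambda/(1+\log(\sqrt n/\kappa)))$ over all randomized methods. For larger $\kappa$ their bound concerns Polyak--\L{}ojasiewicz objectives. Under strong convexity, the best dependence on large $\kappa$ that we know of is the term $\sqrt{n\kappa}\Lambda$ inherited from convex components \citep{ws}.

In both cases accelerated gradient descent uses $O(n\sqrt\kappa\Lambda)$ queries and never fails. It is optimal among deterministic methods, up to a factor inside the logarithm \citep{ws}. For small positive $\delta$, Markov's inequality turns a rate in expectation into one with $\Lambda+D$ in place of $\Lambda$. High-probability guarantees have also been studied for stochastic convex optimization \citep{ddxz} and for SAG and SAGA \citep{zhm}. Table~\ref{tab} compares the bounds for our two cases.

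\begin{table}[t]
\caption{IFO queries for failure probability $\delta$, when $\kappa\ge\sqrt n$ and $\epsilon$ is small.}
\label{tab}
\centering\small
\renewcommand\arraystretch{1.5}
\begin{tabular}{|c|c|c|}
\hline
 & Case (a): average smooth & Case (b): individually smooth\\ \hline
Earlier lower bounds & $\Omega(n^{3/4}\sqrt\kappa\Lambda)$, span methods & $\Omega((n+\sqrt{n\kappa})\Lambda)$\\ \hline
Earlier upper bounds & \multicolumn{2}{c|}{$O(\min\{n\sqrt\kappa\Lambda,\ n^{3/4}\sqrt\kappa(\Lambda+D)\})$}\\ \hline
Theorems \ref{lower} and \ref{upper} & \multicolumn{2}{c|}{$\Theta(\min\{n\sqrt\kappa\Lambda,\ n^{3/4}\sqrt\kappa\Lambda+n^{4/5}\kappa^{2/5}\Lambda^{4/5}D^{1/5}\})$}\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We prove a lower bound for Case (b), and hence for Case (a), against all randomized methods, for every $n$, every $\kappa\ge2$ and every $\delta\in[0,\frac13]$. It exceeds the bound of \citet{zsh} by a factor that grows to order $n^{1/4}$ as $\delta$ decreases.
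\item We give a method for Case (a) that matches this bound up to an absolute constant. Thus the two cases have the same complexity at every confidence level.
\item Our main tool is a family of smooth convex functions indexed by the leaves of a binary tree. Each is a sum of increments along a path. At any point, at most four increments per level are visible, and every signed sum of all the increments is smooth with an absolute constant.
\end{itemize}

Several ingredients come from earlier work. The underlying quadratic is a variant of the chain of \citet{nes}. Hiding its links in flat regions goes back to \citet{ws}. Spreading a signal over all components by a weakly biased table with prescribed column sums is the idea of \citet{ptj}, and the change of measure follows lower bounds for estimating a mean \citep{ceg}. Whereas \citet{ptj} hide a high-dimensional direction at each stage, we hide one bit. This is what makes a strong signal go unnoticed with the probability we need.

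Our method uses the accelerated proximal scheme and error test of \citet{ms}, in a strongly convex form \citep[cf.][]{btb}. Proximal acceleration of finite sums is due to \citet{fgks} and \citet{lmh}, and \citet{recapp} remove its extra logarithm in expectation for convex components. Our inner solver combines the median of means \citep{ny,hs} with geometrically increasing regularization, a device used differently by \citet{small}.

\section{PRELIMINARIES}
Norms are Euclidean, logarithms are natural, and $x^0=0$ without loss of generality. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide absolute constants.

\begin{definition}
A differentiable function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex, and $L$-smooth if $\nabla f$ is $L$-Lipschitz. A family $\{f_i\}_{i=1}^n$ is $L$-average smooth if, for all $x,y$,
\[
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2 .
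\]
\end{definition}
By Jensen's inequality, $F$ is $L$-smooth in both of our cases.

\begin{definition}
A randomized IFO method with budget $K$ knows $n,d,L,\mu,\epsilon,\delta$ and makes at most $K$ queries. Its queries and its output are arbitrary measurable functions of a random seed and the earlier answers.
\end{definition}

We use Nesterov's chain with free ends. Given an integer $\ell\ge1$ and $q\in(0,1)$, put
\[
z_j=\frac{q^j+q^{2\ell+1-j}}{1+q^{2\ell+1}},\qquad \nu=\frac{\mu q}{(1-q)^2},\qquad b=\mu\sum_{j=0}^\ell z_j,
\]
and define, for $u=(u_0,\dots,u_\ell)$,
\begin{equation}\label{chain}
H(u)=\frac\mu2\|u\|^2-bu_0+\frac\nu2\sum_{j=1}^\ell(u_{j-1}-u_j)^2 .
\end{equation}
We have $\mu z_j=\nu(z_{j-1}-2z_j+z_{j+1})$ and $z_{\ell+1}=z_\ell$, so $\partial_jH(z)=0$ for $j\ge1$. All the partial derivatives at $z$ sum to $\mu\sum_jz_j-b=0$. Hence $z=(z_0,\dots,z_\ell)$ minimizes $H$, and
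\begin{equation}\label{zfacts}
1=z_0\ge z_1\ge\dots\ge z_\ell\ge q^\ell,\qquad H(0)-H(z)=\frac b2\le\frac{\mu(\ell+1)}2 .
\end{equation}

\section{MAIN RESULTS}
From now on $n\ge1$, $\kappa\ge2$, $0<\epsilon\le\frac1{16}$ and $0\le\delta\le\frac13$. Define
\begin{equation}\label{T}
\cT=\min\left\{n\sqrt\kappa\Lambda,\ \ n+\frac{n\Lambda}{\log\big(1+(n/\kappa^2)^{1/4}\big)}+\frac{n\Lambda}{\log\big(1+(n\Lambda/(\kappa^2D))^{1/5}\big)}\right\},
\end{equation}
with $\cT=n\sqrt\kappa\Lambda$ when $\delta=0$. We first state the lower bound.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For all parameters as above and every $B>0$, there are a dimension $d$ and a finite family of problems \eqref{obj} on $\R^d$ in which every $f_i$ is $L$-smooth, $F$ is $\mu$-strongly convex and $\|x^0-x^*\|=B$. On at least one of these problems, any given randomized IFO method with budget at most $c\cT$ fails to return an $\epsilon$-solution with probability greater than $\delta$.
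\end{theorem}

For $\delta=\frac13$ and $\kappa\ge\sqrt n$, this is the rate of \citet{zsh}, now for individually smooth components and unrestricted methods. For small $\delta$ it is polynomially larger. The next theorem shows that it cannot be improved.

\begin{theorem}\label{upper}
There is a randomized IFO method with budget $O(\cT)$ that returns an $\epsilon$-solution with probability at least $1-\delta$ whenever $F$ is $\mu$-strongly convex and $\{f_i\}_{i=1}^n$ is $L$-average smooth.
\end{theorem}

Since $\log(1+t)=\Theta(t)$ on $(0,1]$, the two theorems give the following.

\begin{corollary}
In Cases (a) and (b) the complexity is $\Theta(\cT)$. If $\kappa\ge\sqrt n$, it is
\[
\Theta\big(\min\{n\sqrt\kappa\Lambda,\ n^{3/4}\sqrt\kappa\Lambda+n^{4/5}\kappa^{2/5}\Lambda^{4/5}D^{1/5}\}\big).
\]
In that range there are absolute constants $C',c'>0$ such that, for budgets $C'n^{3/4}\sqrt\kappa\Lambda\le K\le c'n\sqrt\kappa\Lambda$, the optimal worst-case failure probability is
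$\exp\big(-\Theta\big(K^5/(n^4\kappa^2\Lambda^4)\big)\big)$.
\end{corollary}

For $\kappa\ge\sqrt n$, confidence therefore costs only a constant factor until $D$ reaches $n^{-1/4}\sqrt\kappa\Lambda$. Randomization stops helping when $D$ reaches $n\sqrt\kappa\Lambda$. For example, let $\kappa=n$, $\epsilon=\frac1{16}$ and $D=\sqrt n$. The earlier bounds for Case (a) are $\Omega(n^{1.25})$ and $O(n^{1.5})$, and the complexity is $\Theta(n^{1.3})$.

\textbf{Remark.} \citet{zsh} use the criterion $F(\hat x)-F(x^*)\le\epsilon'$ with $\|x^0-x^*\|=B$. The initial gap lies between $\mu B^2/2$ and $LB^2/2$. So, for $\epsilon'\le\mu B^2/32$, Theorem~\ref{lower} applies to their criterion with $\Lambda=\log\frac{\mu B^2}{2\epsilon'}$, and Theorem~\ref{upper} applies with $\Lambda=\log\frac{LB^2}{2\epsilon'}$.

\section{PROOFS OF MAIN RESULTS}
This section proves the two theorems. The lemmas are proved in the Appendix.

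\subsection{Proof of Theorem \ref{lower}}\label{seclower}
Both proofs use the same parameter. For real $k>0$ let
\[
\lambda_k=L\sqrt{k/n},\qquad \rho(k)=\log\big(1+\sqrt{\mu/\lambda_k}\big).
\]
The ratio $k/\rho(k)$ increases continuously from $0$ to $\infty$. Define $k^*$ by $k^*/\rho(k^*)=D/\Lambda$, with $k^*=\infty$ if $\delta=0$, and fix
\[
k=\min\{n,\max\{1,k^*\}\}.
\]

\begin{lemma}\label{balance}
We have $\cT=\Theta(n+n\Lambda/\rho(k))$. If $k>1$, then $k\Lambda/\rho(k)\le D$. If $k<n$, then $k\Lambda/\rho(k)\ge D$.
\end{lemma}

Let $m=\lfloor c_0\Lambda/\rho(k)\rfloor$, where $c_0\le\frac1{16}$ is a small absolute constant chosen below.

If $m<8$, then $\cT=O(n)$ and a one-dimensional example suffices. Draw $I\in\{1,\dots,n\}$ and $s\in\{-B,B\}$ uniformly, and let $f_i(x)=\frac\mu2x^2-n\mu s\mathbf 1[i=I]x$. Then $x^*=s$, and an $\epsilon$-solution has the sign of $s$. A method with budget at most $n/4$ misses $I$ with probability at least $\frac34$, so it fails with probability at least $\frac38>\delta$.

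Now assume $m\ge8$, so that $\cT=O(mn)$. We use \eqref{chain} with $\ell=2m$ and $q=e^{-\Lambda/(8m)}$.

\paragraph{Convex functions on a tree.}
Index the coordinates of $x$ by the nodes of the complete binary tree of depth $\ell$ with root $o$. Write $v\preceq u$ if $v$ lies on the path from $o$ to $u$. A node $w\ne o$ has parent $w^-$ and sibling $\bar w$. Define the quadratic forms
\[
M_v=\sum_{u\succeq v}x_u^2,\qquad a_w=M_{\bar w},\qquad T_w=\frac{(x_{w^-}-x_w)^2}{50},\qquad
\beta_v=\begin{cases}0,&v\text{ a leaf},\\ M_v-0.94x_v^2,&\text{otherwise.}\end{cases}
\]
Let $\phi(t)=\big(1-(0.9/t)^{28}\big)^3$ for $t>0.9$, and $\phi(t)=0$ otherwise. For $a,s\ge0$ put
\[
\Psi(a,s)=a+a\int_0^{s/a}\phi(t)\,dt\quad(a>0),\qquad \Psi(0,s)=s .
\]
This is a smoothed maximum that ignores $s$ when $s\le0.9a$. For each node $u$, define functions of $x$ by recursion from $u$ up to the root:
\begin{equation}\label{rec}
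S^u_u=\beta_u,\qquad S^u_{w^-}=T_w+\Psi(a_w,S^u_w)\quad(o\ne w\preceq u).
\end{equation}
Put $G_u=S^u_o$ and $h_w=G_w-G_{w^-}$. Call $u$ \emph{open at $x$} if $S^u_w(x)>0.9a_w(x)$ for all $o\ne w\preceq u$. The root is always open and a leaf never is.

\begin{lemma}\label{structure}
\textup{(i)} Every $G_u$ is convex, continuously differentiable and homogeneous of degree two. For a leaf $\theta$ we have $G_\theta\ge\sum_{o\ne w\preceq\theta}T_w$, with equality when $x$ is supported on the path to $\theta$.

\textup{(ii)} At every $x$, the open nodes form a union of at most two paths starting at the root. If $w^-$ is not open at $x$, then $h_w(x)=0$ and $\nabla h_w(x)=0$.
\end{lemma}

\begin{lemma}\label{smooth}
There is an absolute constant $C_0$ such that $\sum_{w\ne o}c_wh_w$ is $C_0\max_w|c_w|$-smooth for all real coefficients $c_w$ and all depths $\ell$.
\end{lemma}

\paragraph{The components.}
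Draw a leaf $\theta$ uniformly. If $n<64$, set $c_{w,i}=\mathbf 1[w\preceq\theta]$. If $n\ge64$, let $N=\lfloor n/2\rfloor$ and $g=\lfloor\sqrt{kn}/8\rfloor$. Independently for each $w\ne o$, draw a uniform subset $U_w\subseteq\{1,\dots,n\}$ of size $N+g\mathbf 1[w\preceq\theta]$, and set
\[
c_{w,i}=\frac{n\mathbf 1[i\in U_w]-N}{g}.
\]
In either case $\frac1n\sum_ic_{w,i}=\mathbf 1[w\preceq\theta]$ and $|c_{w,i}|\le16\sqrt{n/k}$. Define
\begin{equation}\label{inst}
f_i(x)=\frac\mu2\|x\|^2-bx_o+25\nu\Big(G_o(x)+\sum_{w\ne o}c_{w,i}h_w(x)\Big).
\end{equation}
The increments telescope in the average, so $F(x)=\frac\mu2\|x\|^2-bx_o+25\nu G_\theta(x)$. This function is $\mu$-strongly convex.

To check smoothness, use $e^{\alpha t}-1\ge\alpha(e^t-1)$ for $\alpha\ge1$ and $t\ge0$:
\[
\nu\le\frac{\mu}{(e^{\Lambda/(16m)}-1)^2}\le\frac{\mu}{(e^{\rho(k)/(16c_0)}-1)^2}\le256c_0^2\lambda_k .
\]
Since $G_o=\beta_o$ is $2$-smooth, Lemma~\ref{smooth} bounds the smoothness of $f_i$ by
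\[
\mu+25\nu\big(2+16C_0\sqrt{n/k}\big)\le L/2+O(c_0^2L).
\]
We fix $c_0$ so that this is at most $L$.

\paragraph{A solution identifies a node.}
By Lemma~\ref{structure}(i), $x^*$ equals $z$ on the path to $\theta$ and vanishes elsewhere, and $F(x^*)=H(z)$. By \eqref{zfacts} and strong convexity, an $\epsilon$-solution satisfies
\[
\|\hat x-x^*\|^2<2\epsilon(m+1).
\]
Let $\theta_m$ be the ancestor of $\theta$ at depth $m$. Two leaves with different ancestors at that depth give minimizers at squared distance at least
\[
2\sum_{j=m}^{2m}z_j^2\ge2(m+1)q^{4m}=2(m+1)\sqrt\epsilon\ge8\epsilon(m+1).
\]
Hence an $\epsilon$-solution determines $\theta_m$.

\begin{lemma}\label{hide}
Any randomized IFO method with budget $K\le mn/10^5$ that is run on \eqref{inst} and guesses $\theta_m$ is wrong with probability at least $0.74\,e^{-mk/32}$. If $k=1$, it is wrong with probability greater than $\frac13$.
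\end{lemma}

If $k=1$, the failure probability thus exceeds $\delta$. If $k>1$, then $mk\le D$ by Lemma~\ref{balance}, and $0.74e^{-mk/32}>e^{-D}$ because $D\ge\log3$. This includes $D=\infty$. So some problem in the finite support of our distribution has failure probability greater than $\delta$.

Finally, all the minimizers have norm $\|z\|$. By homogeneity, multiplying $b$ by $B/\|z\|$ rescales the problems so that $\|x^*\|=B$. \qed

\subsection{Proof of Theorem \ref{upper}}\label{secupper}
If $k=n$, use accelerated gradient descent. After $t$ full gradients its gap is at most $2(1-\kappa^{-1/2})^t$ times the initial gap \citep[Section 2.2]{nes}. It therefore needs $O(n\sqrt\kappa\Lambda)=O(\cT)$ queries.

If $k<n$, we compute proximal steps by sampling and check each of them with a full gradient. The next lemma provides the steps.

\begin{lemma}\label{solver}
Let $F$ be convex and $\{f_i\}_{i=1}^n$ be $L$-average smooth. Given $x,g\in\R^d$, $\lambda>0$ and $h\ge1$, let $p$ be the zero of
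\[
R(u)=g+\nabla F(u)-\nabla F(x)+\lambda(u-x).
\]
With $O(hL^2/\lambda^2)$ queries in the worst case, one can compute a point $y$ such that $\|R(y)\|\le\lambda\|x-p\|/1600$ with probability at least $1-e^{-h}$.
\end{lemma}

Set $\lambda=\lambda_k$, and let $a>0$ solve $\lambda a^2=\mu(1+a)$. Then $\log(1+a)\ge\rho(k)$. Start from $y=z=x^0$ and repeat the following round.
\begin{enumerate}
\item Set $x=(y+az)/(1+a)$ and compute $\nabla F(x)$.
\item Obtain $y^+$ from Lemma~\ref{solver} with $g=\nabla F(x)$ and $h=4k$. Compute $g^+=\nabla F(y^+)$.
\item If $\|g^++\lambda(y^+-x)\|\le\lambda\|y^+-x\|$, \emph{accept} the round: replace $(y,z)$ by $(y^+,z^+)$, where $z^+=(z+ay^+-ag^+/\mu)/(1+a)$. Otherwise keep $(y,z)$.
\end{enumerate}
A round costs $2n+O(kL^2/\lambda_k^2)=O(n)$ queries.

\begin{lemma}\label{potential}
An accepted round divides $\Phi=F(y)-F(x^*)+\frac\mu2\|z-x^*\|^2$ by at least $1+a$.
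\end{lemma}

Here $R(y^+)=g^++\lambda(y^+-x)$, and strong monotonicity gives $\lambda\|y^+-p\|\le\|R(y^+)\|$. When the solver succeeds,
\[
\|R(y^+)\|\le\tfrac12\lambda\|x-p\|\le\tfrac12\lambda\|x-y^+\|+\tfrac12\|R(y^+)\|,
\]
so the round is accepted. Conditionally on the past, each round is thus rejected with probability at most $e^{-4k}$.

Initially $\Phi\le2(F(x^0)-F(x^*))$, so $s=\lceil\log(2/\epsilon)/\rho(k)\rceil$ accepted rounds suffice for \eqref{goal}. Run $r=2s+\lceil D/k\rceil$ rounds and output $y$. Failure requires at least $r/2$ rejections, which has probability at most
\[
2^re^{-2kr}\le e^{-kr}\le\delta .
\]
By Lemma~\ref{balance}, $D/k\le\Lambda/\rho(k)$, and the total cost is $O(nr)=O(\cT)$. \qed

\section{CONCLUSION}
We have determined, up to absolute constants, the IFO complexity of minimizing a strongly convex sum of possibly nonconvex components at every failure probability. It is the same under individual and average smoothness. For $\kappa\ge\sqrt n$, it moves from the randomized rate to the deterministic one as the fifth root of $\log(1/\delta)$.

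We have not optimized the constants, which are large. Our hard instances are not quadratic, and their dimension is exponential in $\cT/n$. Whether the same lower bound holds for quadratic components, or in polynomial dimension, is left open.

\appendix
\part*{Appendix}
\section{Proof of Lemmas in Section \ref{seclower}}

\subsection{Proof of Lemma \ref{balance}}
If $k>1$ then $k\le k^*$, and if $k<n$ then $k\ge k^*$. This gives the last two claims.

We have $\rho(n)=\Theta(\kappa^{-1/2})$ and $\sqrt\kappa\Lambda\ge1$, which settles the first claim for $\delta=0$. For $\delta>0$, put $r=\rho(k^*)$ and $Y=(n\Lambda/(\kappa^2D))^{1/5}$. The definition of $k^*$ gives $r(e^r-1)^4=Y^5$. Since $(e^{r/2}-1)^2=\tanh(r/4)(e^r-1)\le r(e^r-1)$,
\[
(e^{r/2}-1)^5\le Y^5\le(e^r-1)^5 .
\]
Thus $\log(1+Y)\le r\le2\log(1+Y)$. The claim follows from
\[
\frac1{\rho(k)}=\min\Big\{\frac1{\rho(n)},\ \max\Big\{\frac1{\rho(1)},\frac1r\Big\}\Big\}.
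\]

\subsection{Proof of Lemma \ref{structure}}
The function $\phi$ is nondecreasing and $C^2$, takes values in $[0,1]$, and satisfies
\[
\int_0^\infty(1-\phi)\le0.9+3\int_{0.9}^\infty(0.9/t)^{28}\,dt=1 .
\]
As the perspective of a convex function, $\Psi$ is convex and homogeneous of degree one. With $t=s/a$, its partial derivatives are $\Psi_s=\phi(t)$ and $\Psi_a=1+\int_0^t\phi-t\phi(t)$. The latter decreases from $1$ to $1-\int_0^\infty(1-\phi)\ge0$. Both therefore lie in $[0,1]$ and are continuous on the closed quadrant except at the origin. Moreover,
\begin{equation}\label{psi}
\max\{a,s\}\le\Psi(a,s)\le\max\{a,\,s+0.1a\}.
\end{equation}

(i) Convexity and homogeneity follow by induction in \eqref{rec}. Continuous differentiability does too. Indeed, at a point where both arguments of $\Psi$ vanish, their gradients vanish because they are nonnegative, and $\Psi$ has bounded partial derivatives. The statement about $G_\theta$ follows from $\Psi(a,s)\ge s=\Psi(0,s)$ and $\beta_\theta=0$.

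(ii) We have $T_w\le0.04(x_{w^-}^2+x_w^2)$ and $\Psi(a,s)\le a+s$. Hence
\[
S^w_{w^-}\le0.06x_{w^-}^2+M_w+M_{\bar w}=\beta_{w^-}.
\]
Monotonicity of $\Psi$ now gives
\begin{equation}\label{mono}
S^w_v\le S^{w^-}_v\qquad\text{for all }v\preceq w^- .
\end{equation}
So ancestors of open nodes are open, and $h_w\le0$ everywhere.

Suppose $w^-$ is not open at $x$. Then $S^w_v\le S^{w^-}_v\le0.9a_v$ for some $o\ne v\preceq w^-$. In both recursions, $\Psi$ takes the value $a_v$ at this step, so $h_w(x)=0$. Since $x$ maximizes $h_w$, also $\nabla h_w(x)=0$.

Next let $u$ be open and $o\ne w\preceq u$. Along the path to $u$, \eqref{psi} gives $\Psi(a,s)\le s+0.1a$. Therefore
\begin{equation}\label{mass}
0.9M_{\bar w}<S^u_w\le\beta_u+\sum_{w\prec v\preceq u}(T_v+0.1a_v)\le0.1M_w+0.9M_u .
\end{equation}
Suppose that $\bar w$ is also open. Then $0.9M_w<\beta_{\bar w}\le M_{\bar w}$, and \eqref{mass} gives $0.9M_u>0.71M_w$. So every open $u\succeq w$ has $M_u>M_w/2$, and these nodes form a single path. The same holds below $\bar w$. Thus the tree of open nodes branches at most once.

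\subsection{Proof of Lemma \ref{smooth}}
Call $x$ \emph{generic} if none of its coordinates is zero. Near such a point all $a_w$ are positive and all $h_w$ are $C^3$. Fix a generic $x$ and a unit vector $y$. Primes on functions of $x$ denote derivatives at $x$ in direction $y$. We show that
\begin{equation}\label{want}
\sum_{w\ne o}|h_w''|\lesssim1 .
\end{equation}
This suffices, because the gradients are continuous, generic points are dense, and a segment between generic points contains only finitely many other points.

\paragraph{Step 1: a single path.}
Consider a path $o=v_0,\dots,v_J$, and abbreviate the subscript $v_j$ to $j$. Let $I_j$ consist of $v_{j-1}$, $v_j$ and the subtree rooted at $\bar v_j$. Let $X_j$ and $Y_j$ be the squared norms of $x$ and $y$ restricted to $I_j$. Then
\[
\sum_jY_j\le2,\qquad a_j'^2\le4a_jY_j,\qquad T_j'^2\le4T_jY_j,\qquad 0\le a_j'',T_j''\le2Y_j .
\]
For a function $\sigma\ge0$ of $x$, define
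\[
s_J[\sigma]=\sigma,\qquad s_{j-1}[\sigma]=T_j+\Psi(a_j,s_j[\sigma]).
\]
Call $\sigma$ \emph{tame} if $\sigma'^2\lesssim\sigma$ and $|\sigma''|\lesssim1$. We claim that all $s_j=s_j[\sigma]$ are then tame, with constants independent of $j$ and $J$.

With $t=s/a$, the chain rule reads
\begin{equation}\label{rule}
\Psi(a,s)'=\Psi_ss'+\Psi_aa',\qquad
\Psi(a,s)''=\Psi_ss''+\Psi_aa''+\Xi,\qquad
\Xi=\frac{\dot\phi(t)}a(s'-ta')^2,
\end{equation}
where $\dot\phi=d\phi/dt$. Suppose $s_j'^2\le4Vs_j$. Cauchy--Schwarz, Euler's identity $\Psi=\Psi_ss+\Psi_aa$ and $\Psi_s,\Psi_a\in[0,1]$ give $s_{j-1}'^2\le4(V+2Y_j)s_{j-1}$. Hence $s_j'^2\lesssim s_j$ for all $j$.

The term $\Xi$ vanishes for $t\le0.9$. For $t>0.9$, put $\xi=(0.9/t)^{28}$. Then $\dot\phi\le84\xi/t$, $\xi t\le1$ and $\xi\le1-\phi\le3\xi$. So at step $j$,
\begin{equation}\label{Xi}
0\le\Xi\lesssim\xi\,s_j'^2/s_j+\xi t\,a_j'^2/a_j\lesssim\xi+Y_j .
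\end{equation}
It follows that $|s_{j-1}''|\le\phi\,|s_j''|+C(1-\phi)+CY_j$ for an absolute $C$. By induction, $|s_j''|\le\max\{|\sigma''|,C\}+2C$. This proves the claim. Since each $\beta_u$ is tame, so is each $S^u_v$, and $|h_w''|\lesssim1$ for every $w$.

\paragraph{Step 2: reduction to an open path.}
For a child $w$ of $v_J$, let $\Delta_w=\beta_J-S^w_{v_J}\ge0$. We have $G_{v_J}=s_0[\beta_J]$ and $G_w=s_0[\beta_J-\Delta_w]$, so
\begin{equation}\label{int}
h_w=-\Delta_w\int_0^1\Pi_\tau\,d\tau,\qquad
\Pi_\tau=\prod_{j=1}^J\phi\big(s_j[\beta_J-\tau\Delta_w]/a_j\big).
\end{equation}
If $v_J$ is not open, one factor of $\Pi_\tau$ vanishes at $x$ together with its first two derivatives. Then $h_w''=0$.

By Lemma~\ref{structure}(ii), it remains to sum over the children of the nodes of one open path $v_0,\dots,v_r$. The two children of $v_r$ contribute $O(1)$ by Step 1. For $1\le j\le J\le r$, define the numbers
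\[
s_{j,J}=S^{v_J}_{v_j}(x),\qquad \xi_{j,J}=\Big(\frac{0.9a_j}{s_{j,J}}\Big)^{28}<1,\qquad \eta_J=\xi_{J,J},
\]
\[
E_J=\sum_{j=1}^J\xi_{j,J},\qquad W_J=\sum_{j=1}^J\xi_{j,J}\Big(\frac{Y_j}{a_j}+\frac1{s_{j,J}}\Big),
\]
with $E_0=W_0=0$. By \eqref{psi} and \eqref{mono}, $s_{j,J}$ is nonincreasing in both indices. In Steps 3 and 4, fix $J<r$, put $i=J+1$, and let $w$ be either child of $v_J$. Neither child is a leaf, since $v_i$ is open.

\paragraph{Step 3: derivatives of $\Delta_w$.}
We claim that
\begin{equation}\label{def}
\Delta_w\lesssim X_i,\qquad|\Delta_w'|\lesssim\sqrt{X_i(Y_i+\eta_i)},\qquad|\Delta_w''|\lesssim Y_i+\eta_i,\qquad \Delta_{v_i}\ge X_i/50 .
\end{equation}
For $w=v_i$,
\[
\Delta_w=\big[0.06x_{v_J}^2+0.94x_{v_i}^2+a_i-T_i\big]-\big[\Psi(a_i,\beta_i)-\beta_i\big].
\]
The first bracket is a quadratic form of bounded norm in the coordinates $I_i$, so it satisfies the three upper bounds. The second lies in $[0,0.1a_i]$ by \eqref{psi}, which also yields $\Delta_{v_i}\ge X_i/50$. By \eqref{rule}, its first derivative is $O(\sqrt{a_iY_i}+\eta_i\sqrt{\beta_i})$, and $\eta_i\beta_i\le a_i\le X_i$. By \eqref{rule} and \eqref{Xi}, its second derivative is $O(Y_i+\eta_i)$.

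For $w=\bar v_i$,
\[
\Delta_w=\big[0.06x_{v_J}^2+a_i-T_w\big]-\big[\Psi(M_{v_i},\beta_w)-M_{v_i}\big].
\]
The first bracket is again a bounded quadratic form in the coordinates $I_i$. The second is nonnegative, and it vanishes with its first two derivatives unless $\beta_w>0.9M_{v_i}$. In that case $a_i\ge\beta_w>0.9M_{v_i}\ge0.9\beta_i$, so $\eta_i\gtrsim1$ and $M_{v_i}\lesssim X_i$. Its two derivatives are then $O(\sqrt{X_i})$ and $O(1)$ by Step 1. This proves \eqref{def}.

\paragraph{Step 4: derivatives of $\Pi_\tau$.}
By \eqref{psi} and $\beta_w\ge0.06M_w$,
\[
S^w_{v_J}\ge T_w+\tfrac12(a_w+\beta_w)\gtrsim x_{v_J}^2+M_w+M_{\bar w}\ge\beta_J .
\]
So $\sigma=\beta_J-\tau\Delta_w$ lies between a constant multiple of $\beta_J$ and $\beta_J$. It is tame, being a convex combination of tame functions. Homogeneity and monotonicity of $\Psi$ give
\begin{equation}\label{scale}
s_j[\alpha\beta_J]\ge\alpha\,s_j[\beta_J]\qquad(0\le\alpha\le1).
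\end{equation}
Thus $s_{j,J}\lesssim s_j[\sigma]\le s_{j,J}$ at $x$.

The $j$th factor of $\Pi_\tau$ is $(1-\tilde\xi_j)_+^3$, where $\tilde\xi_j=(0.9a_j/s_j[\sigma])^{28}$ satisfies $\xi_{j,J}\le\tilde\xi_j\lesssim\xi_{j,J}$ at $x$. Put $\omega_j=Y_j/a_j+1/s_{j,J}$. Step 1 gives $|(\log\tilde\xi_j)'|\lesssim\sqrt{\omega_j}$ and $|(\log\tilde\xi_j)''|\lesssim\omega_j$. So this factor is at most $e^{-\xi_{j,J}}$, and its two derivatives are $O(\xi_{j,J}\sqrt{\omega_j})$ and $O(\xi_{j,J}\omega_j)$.

A product that omits at most two factors is at most $e^{2-E_J}$. Also $\sum_j\xi_{j,J}\sqrt{\omega_j}\le\sqrt{E_JW_J}$. The product rule therefore gives
\[
\Pi_\tau\lesssim e^{-E_J/2},\qquad|\Pi_\tau'|\lesssim e^{-E_J/2}\sqrt{W_J},\qquad|\Pi_\tau''|\lesssim e^{-E_J/2}W_J .
\]
Together with \eqref{int} and \eqref{def}, this yields
\begin{equation}\label{one}
|h_w''|\lesssim e^{-E_J/2}\big(Y_{J+1}+\eta_{J+1}+X_{J+1}W_J\big).
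\end{equation}

\paragraph{Step 5: summation over $J$.}
Define
\[
\mathcal L_J=\Big\{1\le j\le J:\sum_{j<l\le J}\xi_{l,J}\le\tfrac1{12}\Big\},\qquad Z_J=\sum_{j\in\mathcal L_J}\frac{\xi_{j,J}}{s_{j,J}} .
\]
The set $\mathcal L_J$ is a final segment of $\{1,\dots,J\}$, and the sum of $\xi_{j,J}$ over it is at most $\frac{13}{12}$. Since $s_{j,J}\ge\beta_J\ge0.06X_{J+1}$, we get $X_{J+1}Z_J\lesssim1$.

If some $j\le J$ lies outside $\mathcal L_J$, the same sum exceeds $\frac1{12}$, and so $1/s_{j,J}\le12Z_J$. For every $j\le J$ we also have $\xi_{j,J}/a_j\le a_j/s_{j,J}^2\lesssim1/s_{j,J}$. Consequently,
\begin{equation}\label{W}
W_J\lesssim(1+E_J)Z_J+\sum_{j\in\mathcal L_J}\frac{Y_ja_j}{s_{j,J}^2}.
\end{equation}

Choose an absolute $c_1\in(0,\frac1{50}]$ with $(1-c_1/0.06)^{-28}\le2$. Keep $x$ fixed, and let a number $\sigma$ vary in $[\beta_J-c_1X_{J+1},\beta_J]$. By \eqref{scale}, $(0.9a_l/s_l[\sigma])^{28}\le2\xi_{l,J}$ for all $l\le J$. For $j\in\mathcal L_J$, the slope of $s_j[\sigma]$ in $\sigma$ is therefore at least $1-6\sum_{j<l\le J}\xi_{l,J}\ge\frac12$. Since $\Delta_{v_{J+1}}\ge c_1X_{J+1}$,
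\[
s_{j,J+1}\le s_{j,J}-\tfrac12c_1X_{J+1}\qquad(j\in\mathcal L_J).
\]
Convexity of $s\mapsto s^{-28}$ and of $s\mapsto s^{-1}$ now gives
\begin{equation}\label{tele}
\eta_{J+1}+X_{J+1}Z_J\lesssim E_{J+1}-E_J,\qquad
\frac{X_{J+1}a_j}{s_{j,J}^2}\lesssim\frac{a_j}{s_{j,J+1}}-\frac{a_j}{s_{j,J}}\quad(j\in\mathcal L_J).
\end{equation}
The left side of the first inequality is also $O(1)$. Hence
\[
e^{-E_J/2}(1+E_J)(\eta_{J+1}+X_{J+1}Z_J)\lesssim e^{-E_J/4}-e^{-E_{J+1}/4}.
\]
Insert \eqref{W} into \eqref{one} and sum over $J<r$. By the last display and \eqref{tele}, the total is at most a constant times
\[
\sum_jY_j+1+\sum_jY_j\frac{a_j}{s_{j,r}} .
\]
Since $v_r$ is open, $a_j/s_{j,r}<1/0.9$. The total is thus $O(1)$, which proves \eqref{want}.

\subsection{Proof of Lemma \ref{hide}}
Say that a query $(x,i)$ \emph{reads} the children of the nodes open at $x$. By Lemma~\ref{structure}(ii), it reads at most four nodes per level, and it reads every non-root ancestor of a node that it reads. Its answer is determined by $x$ and the numbers $c_{w,i}$ at the nodes read. We reveal these numbers to the method. Call $w$ \emph{true} if $w\preceq\theta$.

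\paragraph{A second probability measure.}
Let $n\ge64$. Give each node $w$ a \emph{tape}, which is a uniformly random binary string of length $n$ with $|U_w|$ ones. Whenever $w$ is read with a new index $i$, take the next symbol of its tape as the value of $\mathbf 1[i\in U_w]$. By exchangeability, this preserves the joint law of $\theta$ and the answers. Denote the law of $\theta$, the tapes and the seed by $P$.

Put $t=\lfloor n/8\rfloor$. Suppose that the first $r<t$ symbols of a tape contain $s$ ones. The next symbol is one with probability $\frac{N+g-s}{n-r}$ at a true node, and $\frac{N-s}{n-r}$ at any other node. Since $g\le n/8$, both probabilities lie in $[\frac14,\frac34]$, and they differ by at most $\frac{8g}{7n}$. Their $\chi^2$ divergence, in either direction, is thus at most $7g^2/n^2$.

Define $Q$ by changing the tapes of the $2m$ true non-root nodes. Their first $t$ symbols follow the law of the other nodes, and their remaining symbols keep their conditional law. Conditioning one symbol at a time gives
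\[
\max\Big\{\mathbb E_P\frac{dP}{dQ},\ \mathbb E_Q\frac{dQ}{dP}\Big\}\le\Big(1+\frac{7g^2}{n^2}\Big)^{2mt}\le e^{mk/32}.
\]
By Cauchy--Schwarz, every event $\mathcal E$ satisfies
\begin{equation}\label{change}
P(\mathcal E)^2\le e^{mk/32}Q(\mathcal E),\qquad Q(\mathcal E)^2\le e^{mk/32}P(\mathcal E).
\end{equation}
For $n<64$, use the constant tapes $c_{w,i}$, with $t=0$ and $Q=P$. In both cases $76K/(t+1)\le0.05m$.

We show below that
\begin{equation}\label{Q}
Q(\text{the guess is correct})\le e^{-m/4}.
\end{equation}
Since $m\ge8$ and $(1-e^{-2})^2>0.74$, the second inequality of \eqref{change} then gives the first claim of the lemma. For $k=1$, the first inequality gives $P(\text{correct})\le e^{-7m/64}<\frac12$, which is the second claim.

\paragraph{A counting argument.}
Under $Q$, we may draw a prefix of length $t$ and two continuations for each node, all independently of $\theta$. One continuation is used if the node is true, and the other if it is not. Fix all these strings, the seed, and the last $m$ left/right turns of $\theta$. The run is now a function of $\theta_m$, which is uniform on $2^m$ values.

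Call a node \emph{exposed} once $t+1$ queries have read it, counting the current one. To answer a query, it suffices to know which exposed nodes are true.

Mark each of the $K$ query times independently with probability $\min\{1,5/(t+1)\}$. In a given run, call a level $j\le m$ \emph{missed} if at some time a true node of depth at least $j$ is exposed, although no marked query so far has read a true node of depth at least $j$. At the first such exposure, $t+1$ queries have read that node. So each level is missed with probability at most $e^{-5}$.

By Markov's inequality, with probability at least $\frac12$ there are at most $m/32$ missed levels and at most $20K/(t+1)$ marks. Averaging over runs, we can fix a set of $s\le20K/(t+1)$ marks for which at least half of the correct runs miss at most $m/32$ levels. Encode each of these runs by recording:
\begin{enumerate}
\item the missed levels, and the turn of $\theta$ at each of them;
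\item at each marked time, the largest depth $j\le m$ of a true node read by a marked query so far (zero if there is none);
\item whenever that depth increases, which of the at most four nodes read at the new depth is true.
\end{enumerate}

This code determines the run. A decoder simulates the method and maintains a prefix of the true path. Before answering a query, it extends the prefix using items 2 and 3, and then through any consecutive missed levels using item 1. By the definition of a missed level, either the prefix then contains all exposed true nodes, or it reaches depth $m$ and all of $\theta$ is known. In both cases the decoder can answer the query. It finally obtains the guess, which is $\theta_m$.

The number of choices for item 1 is at most
\[
\sum_{r\le m/32}\binom mr2^r\le20^{m/32}\,1.1^m\le1.21^m .
\]
For items 2 and 3 it is at most $\binom{m+s}s4^s\le1.1^m44^s$. The fraction of correct runs is therefore at most
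\[
2\cdot2^{-m}\,1.331^m\,44^{20K/(t+1)}\le2(2/3)^me^{76K/(t+1)}\le2(2/3)^me^{0.05m}\le e^{-m/4}.
\]
This proves \eqref{Q}.

\section{Proof of Lemmas in Section \ref{secupper}}

\subsection{Proof of Lemma \ref{solver}}
\paragraph{Gradient differences.}
For $0<\gamma\le1$ and $h\ge1$, we can estimate $\nabla F(u)-\nabla F(x)$ to within $r=\gamma L\|u-x\|$, with probability at least $1-e^{-h}$, using $O(h/\gamma^2)$ queries.

To do so, form $\lceil h\rceil$ averages, each of $\lceil270/\gamma^2\rceil$ independent uniform samples of $\nabla f_i(u)-\nabla f_i(x)$. By Chebyshev's inequality, each average errs by more than $r/3$ with probability at most $\frac1{30}$. At least half of them do so with probability at most $(2/\sqrt{30})^{\lceil h\rceil}\le e^{-h}$. Among balls centered at an average and containing more than half of the averages, take a smallest one and return its center. Outside the exceptional event, this ball has radius at most $2r/3$ and contains an average with error at most $r/3$.

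\paragraph{The recursion.}
Put $A=200$, $\sigma=1/(8A)$, $\alpha=\sigma/(11A)$ and $J=1+\lceil2A\log(1/\alpha)\rceil$. Then $J\le A^2/4$.

If $\lambda\ge2L/\sigma$, return $y=x-g/\lambda$ without any query. Since $\|g\|=\|R(x)\|\le(L+\lambda)\|x-p\|$,
\[
\|R(y)\|\le L\|g\|/\lambda\le2L\|x-p\|\le\sigma\lambda\|x-p\|.
\]
Otherwise set $y_0=x$, and do the following for $t=0,\dots,J-1$, with confidence parameter $h+\log(2J)$ in both steps.
\begin{enumerate}
\item Compute an estimate $g_t=R(y_t)+\zeta_t$ with $\|\zeta_t\|\le\alpha\lambda\|y_t-x\|$.
\item Obtain $y_{t+1}$ by a recursive call with $(y_t,g_t,A\lambda)$ in place of $(x,g,\lambda)$.
\end{enumerate}
Return $y_J$. By induction on the recursion depth and a union bound, all $2J$ operations succeed with probability at least $1-e^{-h}$. Assume that they do.

\paragraph{Accuracy.}
Write $e_t=\|y_t-p\|$, so that $\|\zeta_t\|\le\alpha\lambda(e_t+e_0)$. The residual of call $t$ is
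\[
R_t(u)=R(u)+(A-1)\lambda(u-y_t)+\zeta_t .
\]
It is $A\lambda$-strongly monotone, and $\|R_t(p)\|\le(A-1)\lambda e_t+\|\zeta_t\|$. Its zero is therefore within $2e_t+\|\zeta_t\|/(A\lambda)$ of $y_t$. The recursive guarantee gives $\|R_t(y_{t+1})\|\le\lambda e_t/4+\|\zeta_t\|$, and so
\[
e_{t+1}\le\frac{\|R_t(y_{t+1})\|+\|R_t(p)\|}{A\lambda}\le\Big(1-\frac1{2A}\Big)e_t+\frac{2\alpha}Ae_0 .
\]
Thus $e_t\le(\exp(-t/(2A))+4\alpha)e_0$, and both $e_{J-1}$ and $e_J$ are at most $5\alpha e_0$. Consequently,
\[
\|R(y_J)\|\le\lambda e_{J-1}/4+2\|\zeta_{J-1}\|+A\lambda(e_{J-1}+e_J)\le11A\alpha\lambda e_0=\sigma\lambda\|x-p\| .
\]

\paragraph{Cost.}
Put $c_2=\log(2J)$. The $J$ estimates together cost at most $C(h+c_2)L^2/\lambda^2$ queries, for an absolute $C$. By induction, the whole call costs at most $2C(h+c_2)L^2/\lambda^2$, because its recursive calls cost at most
\[
J\cdot2C(h+2c_2)\frac{L^2}{A^2\lambda^2}\le C(h+c_2)\frac{L^2}{\lambda^2}.
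\]

\subsection{Proof of Lemma \ref{potential}}
The point $z^+$ minimizes
\[
\varphi(u)=\frac\mu2\|u-z\|^2+a\langle g^+,u-y^+\rangle+\frac{a\mu}2\|u-y^+\|^2 .
\]
Hence $\varphi(x^*)=\varphi(z^+)+\frac{(1+a)\mu}2\|z^+-x^*\|^2$. Dropping the last term of $\varphi$ and minimizing gives
\[
\varphi(z^+)\ge a\langle g^+,z-y^+\rangle-\frac{a^2}{2\mu}\|g^+\|^2 .
\]
Convexity and strong convexity of $F$ give
\[
F(y^+)\le F(y)-\langle g^+,y-y^+\rangle,\qquad
F(y^+)\le F(x^*)-\langle g^+,x^*-y^+\rangle-\frac\mu2\|x^*-y^+\|^2 .
\]
Add the first inequality to $a$ times the second, and use $y+az=(1+a)x$ and $a^2/\mu=(1+a)/\lambda$. The new potential $\Phi^+$ satisfies
\[
(1+a)\Phi^+\le\Phi-\langle g^+,y-y^+\rangle-\varphi(z^+)
\le\Phi+\frac{1+a}{2\lambda}\Big(\|g^+\|^2-2\lambda\langle g^+,x-y^+\rangle\Big).
\]
The acceptance test says exactly that the last bracket is nonpositive.

\end{document}
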